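# How Transformers Learn Routing on Trees: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theory of tree-structured Chain-of-Thought (CoT) shows that gradient descent from zero learns attention routing at rate $O(1/t)$ under a positive drive floor. Its proof represents the rollout by a random branching execution and estimates derivatives through that representation. We give a simpler proof from one algebraic fact: the loss at a node, and one minus that loss, are both polynomials with nonnegative coefficients in the attention weights. The two estimates needed for convergence can therefore be checked on a single monomial. We recover the convergence theorem with all its constants, together with the exact reduction and the generalization bound. The argument also allows a larger step. On complete binary trees with $V$ nodes, the admissible effective step grows from order $V^{-3}$ to order $V^{-2}$.

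## 1 Introduction

Evaluating an expression tree is a basic example of multi-step reasoning. A transformer that works from the leaves to the root must find the children and the function of every node. It reads its own earlier predictions, so one routing error can affect many later values.

Anonymous (2026), cited below as [CRT], analyzes how this routing is learned. The main result, Theorem 3 there, proves convergence of population gradient descent (GD) under a drive floor. It rests on an exact reduction to one margin per head (Theorem 2), and it yields guarantees on larger trees through Theorem 4.

The convergence proof needs a curvature bound and a gradient lower bound. To obtain them, [CRT] unfolds each prediction into a random execution, with a fresh independent copy at every read. It bounds the first and second derivatives of the predictions through this process, then passes the bounds through the squared loss. This suggests two questions.

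**(Q1)** Can both estimates be read directly from the forward recursion?

**(Q2)** Does such an argument retain all the constants and the generalization guarantee?

We answer both affirmatively. Our contributions are as follows.

- *A proof by positivity.* Once the null symbol has its own coordinate, the forward recursion only adds and multiplies attention weights. One identity transfers this property to the node loss $\ell$ and to $1-\ell$. Positivity of $\ell$ gives the gradient bound, and positivity of $1-\ell$ gives the curvature bound. We need no auxiliary process, no derivative bounds on predictions, and no comparison of norms.
- *The full theorems under weaker hypotheses.* We prove Theorems 2, 3 and 4 of [CRT] using only elementary calculus and linear algebra. The curvature constant becomes linear in the number of attention reads instead of quadratic. The reduction follows from one second moment, so identities need only be pairwise uniform.

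### 1.1 Related Works

**Compositional reasoning on trees.** The model, the theorems and the only earlier proof we know are due to [CRT]. The table shows what changes in the convergence proof.

| Step | In [CRT] | Here |
|---|---|---|
| Reduction | Permutation and column-shift invariance, then the form of invariant matrices (Theorem 5) | One second moment |
| Structure of the rollout | Random execution with independent copies (Lemma 5) | Sums and products preserve nonnegative coefficients |
| Curvature | Two $\ell_1$ derivative bounds, a residual bound and the chain rule (Lemma 7) | One monomial of $1-\ell$ |
| Gradient bound | Decay of execution error probabilities (Lemma 8) | One monomial of $\ell$ |

We keep three ideas from [CRT]. The first is the two-phase argument with comparison at a threshold, whose three entry steps we merge into one inequality. The second is the count of wrong reads in a logarithmic derivative; our monomials correspond to products of two of its execution weights. The third is the null-witness bound used for generalization. The main new step is to expand the complement $1-\ell$.

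**Training dynamics of attention.** Musat et al. (2026) and Ma & Sojoudi (2026) use symmetries of the data to confine training to a few parameters, as [CRT] does. We compute the population gradient from token moments instead, which is also a familiar technique (e.g., Bietti et al., 2023).

**Softmax optimization and positive polynomials.** Smoothness combined with a Łojasiewicz inequality gives the $O(1/t)$ rate of softmax policy gradient (Mei et al., 2020). Logarithmic derivatives are a standard route to smoothness in that literature (Yuan et al., 2022). The use of nonnegative coefficients to optimize polynomials in probabilities goes back to Baum & Eagon (1967). Replacing one minus a probability by the sum of the other probabilities is a device of Grassmann et al. (1985). Our proofs invoke no result from these papers or from [CRT].

**Notations.** We write $[q]=\{1,\dots,q\}$, $\delta_\xi$ for the point mass at $\xi$, and $\|\cdot\|$ for the Euclidean norm. The symbol $\preceq$ denotes the semidefinite order, and $\partial_h=\partial/\partial d_h$.

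## 2 Problem Setup and Transformer Architecture

We restate the canonical model of [CRT]. An instance $\mathcal G$ is an ordered rooted tree with nodes $\mathcal V$ and internal nodes $\mathcal I$. A leaf $n$ holds a symbol $y_n\in[q]$. An internal node $n$ has children $c_1(n),\dots,c_{a_n}(n)$, where $1\le a_n\le N_c$, and a function $f_n:[q]^{a_n}\to[q]$ from a finite dictionary. Its true symbol is $y_n=f_n(y_{c_1(n)},\dots,y_{c_{a_n}(n)})$. The height $\operatorname{ht}(n)$ is the length of the longest path from $n$ down to a leaf.

### 2.1 Embedding Construction

The public identity tokens are the columns of $B=[b_1,\dots,b_M]$, with $M\ge2$. An injection $\iota:\mathcal V\to[M]$ gives node $n$ the token $x_n=b_{\iota(n)}$.

In [CRT], the value token of a node encodes a subprobability vector on $[q]$ in an orthonormal basis. We assign the missing mass to a null symbol $\dagger$. The state of node $n$ is then a probability vector $z_n$ on $\Omega=[q]\cup\{\dagger\}$. At a leaf, $z_n=\delta_{y_n}$.

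### 2.2 Transformer Architecture and Iterative CoT Process

There are $r=N_c+1$ heads, with trainable matrices $\theta=(B^1,\dots,B^r)$. Head $h$ has a pool $\mathcal C^h$ of $N_h$ candidates.

- For $h\le N_c$, the candidates are the nodes that are the $h$-th child of their parent. The key of a candidate is its parent.
- For $h=r$, every node is a candidate and is its own key.

An internal node $n$ queries heads $1,\dots,a_n$ and $r$, with weights

$$s^h_{m,n}=\frac{\exp(x_{\operatorname{key}(m)}^\top B^hx_n)}{\sum_{m'\in\mathcal C^h}\exp(x_{\operatorname{key}(m')}^\top B^hx_n)},\qquad m\in\mathcal C^h. \tag{1}$$

Keys within a pool are distinct. Exactly one candidate has key $n$, namely $c_h(n)$ for a child head and $n$ for head $r$. We call this candidate *correct* and the others *wrong*.

Nodes are written in order of height. Thus $n$ sees the state $z_{m\to n}=z_m$ if $\operatorname{ht}(m)<\operatorname{ht}(n)$, and $z_{m\to n}=\delta_\dagger$ otherwise. Set $f_m(\zeta)=\dagger$ if $m$ is a leaf, if the tuple $\zeta$ has the wrong length, or if $\zeta$ contains $\dagger$. The rollout is

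$$u_{n,h}=\sum_{m\in\mathcal C^h}s^h_{m,n}\,z_{m\to n},\qquad z_n(\xi)=\sum_{m\in\mathcal V}s^r_{m,n}\sum_{\substack{\zeta\in\Omega^{a_n}\\ f_m(\zeta)=\xi}}\ \prod_{h=1}^{a_n}u_{n,h}(\zeta_h). \tag{2}$$

Summing over $\xi\in\Omega$ shows inductively that $z_n$ is a probability vector. For $\xi\in[q]$, formula (2) is exactly equations (25) and (27) of [CRT].

## 3 Training Dynamics and Convergence Analysis

### 3.1 Training Process

Instances follow any law on trees with height at most $K$, at most $I_*$ internal nodes, and at most $M$ nodes, where $K,I_*\ge1$. All expectations are therefore finite sums. The objective is

$$\mathcal L_{\rm train}(\theta)=\mathbb E\sum_{n\in\mathcal I}\ell_n,\qquad \ell_n=\frac12\sum_{\xi\in[q]}\big(z_n(\xi)-\mathbf 1\{\xi=y_n\}\big)^2. \tag{3}$$

This equals the Frobenius loss of [CRT], since the value basis is orthonormal and only internal value tokens can differ from their targets. GD starts at $\theta_0=0$ and sets $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L_{\rm train}(\theta_t)$.

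**Assumption 1 (Pairwise uniform identities).** *Given $\mathcal G$, for any two distinct nodes $u,n$, the pair $(\iota(u),\iota(n))$ is uniform on the $M(M-1)$ ordered pairs of distinct indices.*

**Assumption 2 (Equicorrelated tokens).** *We have $B^\top B=\lambda_\perp I_M+\beta\mathbf 1\mathbf 1^\top$ with $\lambda_\perp>0$.*

Both follow from the hypotheses of [CRT], which takes $\iota$ uniform over all injections and also requires $B$ to have full column rank.

For margins $d\in\mathbb R^r$, let $F(d)$ be the loss (3) when every correct and every wrong weight of head $h$ equals, respectively,

$$p_h=\frac{e^{d_h}}{e^{d_h}+N_h-1},\qquad w_h=e^{-d_h}p_h. \tag{4}$$

Put $R=I_M-\mathbf 1\mathbf 1^\top/M$. If $B^\top B^hB=d_hR$ for all $h$, then (1) gives these weights, so $\mathcal L_{\rm train}(\theta)=F(d)$.

### 3.2 Theoretical Results

**Theorem 1 (Exact reduction).** *Under Assumptions 1 and 2, for every $\eta>0$ the iterates satisfy $B^\top B^h_tB=d_{h,t}R$, where*

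$$d_0=0,\qquad d_{t+1}=d_t-\alpha\nabla F(d_t),\qquad \alpha=\frac{\eta\lambda_\perp^2}{M-1}\ge\frac{\eta\,\sigma_{\min}^4(B)}{M-1}. \tag{5}$$

*Here $\sigma_{\min}^2(B)$ is the least eigenvalue of $B^\top B$.*

The proof is in Appendix A.

Let $\mathcal A$ be the set of heads that are queried with at least two candidates on some training instance, and let $\rho=|\mathcal A|$. The function $F$ does not depend on the other margins, so they stay at zero. If $\mathcal A$ is empty, the loss is identically zero, because any internal node would put head $r$ in $\mathcal A$. We assume from now on that $\mathcal A\neq\varnothing$.

Let $N_*\ge2$ bound the training pool sizes, and define

$$S=\sum_{j=0}^{K-1}N_c^j,\qquad D=rS,\qquad b_*=\log\big(2D(N_*-1)\big),$$

$$g_h=\inf\{-\partial_hF(d):\ d\in[0,\infty)^r,\ d_h\le b_*\}.$$

The numbers $g_h$ are the drive floors of [CRT].

**Theorem 2 (Convergence from zero under a drive floor).** *Suppose Assumptions 1 and 2 hold and $g_h>0$ for all $h\in\mathcal A$. Fix any $L\ge I_*S/2$, and let $0<\alpha\le1/L$. Then all margins stay nonnegative. Each margin in $\mathcal A$ reaches $b_*$ by time*

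$$T_1=\max_{h\in\mathcal A}\left\lceil\frac{b_*}{\alpha g_h}\right\rceil$$

*and never falls below $b_*$ again. Write $F_t=F(d_t)$. A zero loss stays zero, and if $F_{T_1}>0$, then for every integer $s\ge0$,*

$$F_{T_1+s}\le\left[F_{T_1}^{-1}+\frac{\alpha(1-\alpha L/2)}{\rho}\,s\right]^{-1}. \tag{6}$$

*In particular, $T_1+\lceil\rho/(\alpha(1-\alpha L/2)\varepsilon)\rceil$ steps give loss at most $\varepsilon>0$.*

The proof is in Appendix B. The choice $L=L_d:=16I_*D^2$ gives Theorem 3 of [CRT].

**A larger admissible step.** The choice $L=I_*S/2$ enlarges the admissible step by the factor $32rD$. At the largest step, the iteration budget shrinks by the same factor, up to rounding. For a complete $b$-ary tree with $I$ internal nodes, take $N_c=b$. Then $S=I$ and $D=(b+1)I$, and the constant $16(b+1)^2I^3$ becomes $I^2/2$.

**Remark 1 (Floors on the symmetric plane).** Theorem 7 of [CRT] includes a variant for a fixed complete $b$-ary tree, with $b=N_c\ge2$ and $K\ge2$. It assumes that the law is unchanged when one permutation is applied to the child slots and function arguments of all nodes. The floors are then taken only over points with $d_1=\dots=d_b$. Theorem 2 holds in this form too (Appendix B.4).

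## 4 Generalization Analysis

A *null witness* for head $h$ is a pair $(n,m)$ in which $n$ queries $h$ and $m$ is a wrong candidate that supplies a null input. This means $\operatorname{ht}(m)\ge\operatorname{ht}(n)$ for a child head, and that $m$ is a leaf for head $r$. Let $W_{\min}$ be the minimum over $h\in\mathcal A$ of the expected number of null witnesses in a training instance.

Consider a test instance $\mathcal G'$ of any height, with $V'$ nodes, $I'$ internal nodes and pool sizes $N'_h$. Its loss $\mathcal L_{\rm test}$ is the sum of its node losses $\ell_n$. With $\mathcal I'(n)$ the internal nodes of the subtree at $n$, put

$$A_n=\sum_{v\in\mathcal I'(n)}\Big[V'-1+\sum_{h=1}^{a_v}(N'_h-1)\Big],\qquad \Gamma(\mathcal G')=\sum_{n\text{ internal}}A_n^2.$$

**Theorem 3 (Generalization from structural witnesses).** *Suppose Assumption 1 holds and $W_{\min}>0$. Let $B$ be any dictionary, and let $\theta$ satisfy*

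$$\mathcal L_{\rm train}(\theta)\le\varepsilon\le\frac{W_{\min}}{8M(M-1)(N_*-1)^2}.$$

*Suppose $\mathcal G'$ has distinct identities from $B$, and every head that it queries with at least two candidates lies in $\mathcal A$. Then*

$$\mathcal L_{\rm test}(\mathcal G';\theta)\le\min\left\{I',\ \frac{8\,\Gamma(\mathcal G')M(M-1)}{W_{\min}}\,\varepsilon\right\}.$$

This recovers Theorem 4 of [CRT]. The proof in Appendix C keeps its witness argument and replaces its analysis of the first wrong draw by a single term of (2).

## 5 Conclusion and Limitations

Convergence of tree routing follows from the nonnegative coefficients of the node loss and its complement. After the reduction, the tree enters the estimates only through a degree bound, the pool sizes and the number of loss terms. Like [CRT], we assume fixed calibrated semantics and population gradients. For convergence we also assume equicorrelated tokens and a positive drive floor. We do not address which tasks have such a floor.

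## References

Anonymous. How transformers learn compositional reasoning on trees: A theory. Submission to ICLR 2027, 2026. Cited as [CRT].

Leonard E. Baum and J. A. Eagon. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bulletin of the American Mathematical Society*, 73:360–363, 1967.

Alberto Bietti, Vivien Cabannes, Diane Bouchacourt, Hervé Jégou, and Léon Bottou. Birth of a transformer: A memory viewpoint. arXiv:2306.00802, 2023.

Winfried K. Grassmann, Michael I. Taksar, and Daniel P. Heyman. Regenerative analysis and steady state distributions for Markov chains. *Operations Research*, 33:1107–1116, 1985.

Xutao Ma and Somayeh Sojoudi. Transformers provably learn graph search: Training dynamics and the exponential power of depth. arXiv:2611.13594, 2026.

Jincheng Mei, Chenjun Xiao, Csaba Szepesvári, and Dale Schuurmans. On the global convergence rates of softmax policy gradient methods. In *International Conference on Machine Learning*, 2020.

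Tiberiu Musat, Tiago Pimentel, Nicolas Zucchet, and Thomas Hofmann. Invariant learning dynamics of transformers in inductive reasoning tasks. arXiv:2607.11875, 2026.

Rui Yuan, Robert M. Gower, and Alessandro Lazaric. A general sample complexity analysis of vanilla policy gradient. In *International Conference on Artificial Intelligence and Statistics*, 2022.

## A Proof of Theorem 1

For any distinct nodes $u,n$, Assumption 1 gives

$$\mathbb E\big[(x_n-x_u)x_n^\top\mid\mathcal G\big]=B\left(\frac{I_M}{M}-\frac{\mathbf 1\mathbf 1^\top-I_M}{M(M-1)}\right)B^\top=\frac{BRB^\top}{M-1}. \tag{7}$$

By (1), the loss of an instance depends on $\theta$ and $\iota$ only through the gaps $(x_n-x_u)^\top B^hx_n$, $u\ne n$. Suppose $B^\top B^hB=d_hR$ for all $h$. Then every gap of head $h$ equals $d_h$, whatever $\iota$ is. The partial derivatives of the instance loss in these gaps therefore do not depend on $\iota$, and their sum is its derivative in $d_h$. The chain rule and (7) give

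$$\nabla_{B^h}\mathcal L_{\rm train}=\partial_hF(d)\,\frac{BRB^\top}{M-1}.$$

Since $R\mathbf 1=0$, Assumption 2 gives $B^\top(BRB^\top)B=\lambda_\perp^2R$. One GD step thus replaces $d_hR$ by $(d_h-\alpha\partial_hF(d))R$, and induction from zero proves the recursion. Finally, $\lambda_\perp$ is an eigenvalue of $B^\top B$, so $\lambda_\perp\ge\sigma_{\min}^2(B)$. ∎

## B Proof of Theorem 2

### B.1 Positivity of the loss and its complement

**Lemma 1.** *Fix a training instance and an internal node $n$, and use the weights (4). Both $\ell_n$ and $1-\ell_n$ can be written as polynomials in the weights with nonnegative coefficients, in which every monomial has at most $2S$ factors from each head. For $\ell_n$, every monomial has at least two wrong factors.*

*Proof.* Treat the $p_h$ and $w_h$ as indeterminates in (2). The recursion only adds and multiplies, so each $z_n(\xi)$ is a polynomial with nonnegative coefficients. Each term uses at most one new weight per head and at most $N_c$ states of smaller height. Its degree in each head is thus at most $1+N_c+\dots+N_c^{K-1}=S$.

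Setting all $p_h=1$ and all $w_h=0$ evaluates the tree exactly and gives $z_n=\delta_{y_n}$. Hence, for $\xi\ne y_n$, every monomial of $z_n(\xi)$ has a wrong factor.

Now return to the weights (4), for which $\sum_\xi z_n(\xi)=1$. Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, let $e_\dagger=0$, and put $\kappa_{\xi\xi'}=\frac12\langle e_\xi-e_{y_n},\,e_{\xi'}-e_{y_n}\rangle$. The residual in (3) is $\sum_\xi z_n(\xi)(e_\xi-e_{y_n})$, so

$$\ell_n=\sum_{\xi,\xi'\in\Omega}\kappa_{\xi\xi'}\,z_n(\xi)z_n(\xi'),\qquad 1-\ell_n=\sum_{\xi,\xi'\in\Omega}(1-\kappa_{\xi\xi'})\,z_n(\xi)z_n(\xi'). \tag{8}$$

The coefficient $\kappa_{\xi\xi'}$ is $0$ if either index is $y_n$, and is $\frac12$ or $1$ otherwise. All the claims follow. ∎

### B.2 Two estimates from one monomial

**Lemma 2.** *(i) For every $d\in\mathbb R^r$, we have $\nabla^2F(d)\preceq\frac12I_*S\cdot\mathrm{Id}$.*

*(ii) If $d_h\ge b_*$ for all $h\in\mathcal A$, then $-\sum_{h\in\mathcal A}\partial_hF(d)\ge F(d)$.*

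*Proof.* Take a monomial $\mu$ from Lemma 1. Suppose it has $k_h\le2S$ factors from head $h$, of which $j_h$ are wrong. By (4), $\mu=\prod_hp_h^{k_h}e^{-j_hd_h}$, where unqueried heads are omitted. Therefore

$$\partial_h\log\mu=k_h(1-p_h)-j_h,\qquad \nabla^2\log\mu=-\operatorname{diag}\big(k_hp_h(1-p_h)\big)\succeq-\tfrac S2\,\mathrm{Id}.$$

(i) We have

$$\nabla^2\mu=\mu\big(\nabla\log\mu\,(\nabla\log\mu)^\top+\nabla^2\log\mu\big)\succeq-\tfrac S2\,\mu\,\mathrm{Id}.$$

Summing over the monomials of $1-\ell_n$ gives $\nabla^2\ell_n\preceq\frac S2(1-\ell_n)\,\mathrm{Id}\preceq\frac S2\,\mathrm{Id}$. Now sum over at most $I_*$ nodes and take expectations.

(ii) For a queried head in $\mathcal A$, we have $1-p_h\le(N_*-1)e^{-b_*}=1/(2D)$. Any other queried head has $p_h=1$. A monomial of $\ell_n$ has $\sum_hk_h\le2D$ and $\sum_hj_h\ge2$, so

$$\sum_h\partial_h\mu\le\Big(\frac{2D}{2D}-2\Big)\mu=-\mu.$$

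Sum over monomials and nodes, take expectations, and recall that $\partial_hF=0$ for $h\notin\mathcal A$. ∎

### B.3 Entry and rate

*Entry.* By Lemma 2(i) and $\alpha L\le1$, the updated margin $d_h-\alpha\partial_hF(d)$ is nondecreasing in $d_h$ when the other margins are fixed. For $d\ge0$ and $h\in\mathcal A$, lower $d_h$ to $\min\{d_h,b_*\}$ and apply the floor at that point:

$$d_h-\alpha\partial_hF(d)\ \ge\ \min\{d_h,b_*\}+\alpha g_h. \tag{9}$$

By Theorem 1 and induction, $d_t\ge0$ and $d_{h,t}\ge\min\{\alpha g_ht,\,b_*\}$. By (9), a margin that has reached $b_*$ stays above it.

*Rate.* Let $t\ge T_1$ and $c=\alpha(1-\alpha L/2)/\rho$. Lemma 2(ii) and Cauchy–Schwarz give $\|\nabla F(d_t)\|^2\ge F_t^2/\rho$. Taylor's theorem and Lemma 2(i) then give

$$F_{t+1}\le F_t-\alpha\Big(1-\frac{\alpha L}2\Big)\|\nabla F(d_t)\|^2\le F_t(1-cF_t)\le\frac{F_t}{1+cF_t}.$$

So $1/F_t$ increases by at least $c$ per step while the loss is positive. A zero of $F\ge0$ is a minimum, hence a fixed point of GD. This proves (6), and the budget follows from $F_{T_1+s}\le1/(cs)$ for $s\ge1$. ∎

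### B.4 Proof of Remark 1

Permuting the slots and function arguments of an instance permutes the child heads in (2) and changes nothing else. Invariance of the law therefore makes $F$ symmetric in $d_1,\dots,d_b$. Equal child margins have equal partial derivatives, so the iterates keep the form $d=(a,\dots,a,d_r)$.

Let $v=(1,\dots,1,0)/\sqrt b$. The updated child margin is $a-\frac\alpha b\sum_{h\le b}\partial_hF(d)$. Its derivative in $a$ is $1-\alpha v^\top\nabla^2F(d)\,v\ge0$. Lowering all child margins together thus gives (9) with the floor on the plane. The function head and the rate are treated as in Appendix B.3. ∎

## C Proof of Theorem 3

Let $\omega$ be the largest ratio of a wrong weight to a correct weight that the dictionary allows:

$$\omega=\max_{h\in\mathcal A,\ j\ne k}\exp\big((b_j-b_k)^\top B^hb_k\big).$$

For a head in $\mathcal A$, the correct weight in a queried pool of size $N$ is at least

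$$\frac1{1+(N-1)\omega}\ \ge\ e^{-(N-1)\omega}. \tag{10}$$

This also holds for every singleton pool.

*The training loss bounds $\omega$.* Let $(h,j,k)$ attain the maximum, and let $(n,m)$ be a null witness for $h$ in a training instance. With probability $1/(M(M-1))$, the key of $m$ has identity $j$ and $n$ has identity $k$. On this event $s^h_{m,n}$ is $\omega$ times the correct weight, so

$$s^h_{m,n}\ge\tau:=\frac{\omega}{1+(N_*-1)\omega}.$$

Since $m$ supplies a null input, (2) gives $z_n(\dagger)\ge\tau$, and hence $\ell_n\ge\frac12(1-z_n(y_n))^2\ge\tau^2/2$. Different witnesses give disjoint events, because $\iota$ is injective and keys in a pool are distinct. Therefore

$$\varepsilon\ge\frac{W_{\min}\,\tau^2}{2M(M-1)}.$$

The hypothesis on $\varepsilon$ now gives $(N_*-1)\tau\le\frac12$. Thus $\omega=\tau/(1-(N_*-1)\tau)\le2\tau$, and

$$\omega^2\le\frac{8M(M-1)}{W_{\min}}\,\varepsilon. \tag{11}$$

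*The ratio $\omega$ bounds the test loss.* On $\mathcal G'$, keep only the term of (2) in which every candidate is correct and every symbol is true. By induction on height, $z_n(y_n)$ is at least the product of all correct weights in the subtree of $n$. By (10),

$$z_n(y_n)\ge e^{-A_n\omega}\ge1-A_n\omega.$$

Identity (8) holds for any probability vector $z_n$, and it gives

$$\ell_n\le\big(1-z_n(y_n)\big)^2\le\min\{1,A_n^2\omega^2\}.$$

Summing over the internal nodes and applying (11) completes the proof. ∎
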